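# Exact Thresholds for Computable Learning of Nearly Maximum Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agarwal et al. (2020) proved that a recursively enumerable class of finite VC-dimension has a computable agnostic learner if it attains Sauer's bound on every finite set. We determine exactly how far this counting condition can be relaxed. For VC-dimension $d\ge1$, the threshold is Cover's number $C_d(n)=2\sum_{i<d}\binom{n-1}{i}$. If, for a single $n$, the class has more than $C_d(n)$ behaviors on every $n$-point set, then it has a computable, possibly improper, agnostic learner. Having at least $C_d(n)$ behaviors does not suffice, even if this holds for all $n$. For fixed $d\ge2$, the worst-case sample complexity of computable learners above the threshold lies between $d-2$ and $d-1$ iterated exponentials of a power of $n$. We also find the exact thresholds for proper learning, and for classes whose behaviors can be counted up to an additive error.

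**Keywords:** Computability, PAC learning, maximum classes, Ramsey numbers

## 1. Introduction

An algorithm that enumerates a hypothesis class eventually sees every behavior of the class on a given sample. In general it cannot tell when it has seen the last one. This is why an enumerable class of finite VC-dimension can fail to have a computable agnostic learner.

When they introduced computable PAC (CPAC) learning, Agarwal et al. (2020) gave a way around this obstacle. If the number of behaviors on each finite set is computable, then the enumeration can be stopped at the right time (their Theorem 13). In particular, enumerable *maximum* classes, which attain Sauer's bound on every finite set, are properly CPAC learnable (their Corollary 14). Here a purely combinatorial condition produces an algorithm, and the condition asks the class to be *large*. The argument, however, breaks down if a single behavior may be missing. We ask how large the class really has to be.

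Later work characterized CPAC learnability in effective terms. Sterkenburg (2022) showed that an enumerable class of VC-dimension 1 need not be learnable even improperly. Delle Rose et al. (2023) proved that improper learnability is equivalent to finiteness of the *effective* VC-dimension. Kattermann and Krapp (2025) showed that this dimension can exceed the VC-dimension by any amount, and that the two agree when empirical risk minimization (ERM) is computable. These results do not say which lower bounds on the number of behaviors force learnability. To our knowledge, no relaxation of the maximum condition has been given.

Our main result is that improper learnability survives far below Sauer's bound. In VC-dimension $d$, Sauer's bound has order $n^d$. The true threshold has order $n^{d-1}$, and it is exactly the number of ways in which homogeneous halfspaces label $n$ points in general position in $\mathbb R^d$ (Cover, 1965). One behavior more than this number, on all sets of a single size $n$, makes an enumerable class learnable. We construct an enumerable class that reaches Cover's number on every finite set and is not learnable. We also prove a tower-type lower bound on the number of examples that computable learners may need above the threshold.

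Section 3 collects the results. Section 4 treats proper learning, which tolerates a bounded number of missing behaviors but no unbounded computable allowance. Section 5 treats improper learning. The combinatorial argument there is related to work of Levenshtein (2001), Anstee et al. (2002) and Johnson (2013), and we explain the connections where they arise.

## 2. Setup

### 2.1. General background

**Computability** The domain is $\mathbb N$, and we identify a hypothesis $h:\mathbb N\to\{0,1\}$ with the set $h^{-1}(1)$. Classes are nonempty. A class is *recursively enumerably representable* (RER) if it equals $\{h_0,h_1,\dots\}$, where $(t,x)\mapsto h_t(x)$ is total computable. Padding programs to increasing lengths makes such a list decidable. Hence our examples are also decidably representable in the sense of Agarwal et al. (2020, Definition 5).

**Learning** We write $L_D(h)$ and $L_S(h)$ for the error of $h$ on a distribution $D$ over $\mathbb N\times\{0,1\}$ and on a sample $S$. For a finite $W\subseteq\mathbb N$, the members of $\mathcal H_W=\{h|_W:h\in\mathcal H\}$ are the *behaviors* of $\mathcal H$ on $W$. If $\mathcal H$ has VC-dimension $d$, then Sauer's lemma gives
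$$|\mathcal H_W|\le\Phi_d(|W|),\qquad\text{where }\ \Phi_d(n)=\sum_{i=0}^d\binom ni .$$
Such a class has the uniform convergence property and is learned by every ERM (Shalev-Shwartz and Ben-David, 2014, Chapter 6).

**Definition 1 (CPAC learnability)** A *computable learner* is an algorithm $A$ that halts on every sample and returns a program for a total hypothesis. It *learns $\mathcal H$ at accuracy $\epsilon$* if for every $\delta>0$ there is an $m_0$ such that, for all $m\ge m_0$ and all $D$,
$$\Pr_{S\sim D^m}\Big[L_D(A(S))\le\inf_{h\in\mathcal H}L_D(h)+\epsilon\Big]\ge1-\delta .$$
The class is *CPAC learnable* if one computable learner learns it at every accuracy $\epsilon>0$. We add the word *properly* if the learner always returns a member of $\mathcal H$.

All learning in this paper is therefore agnostic.

**Definition 2 (Effective VC-dimension; Delle Rose et al., 2023)** A *witness on $k$-sets* for $\mathcal H$ is an algorithm that maps each $k$-element set $W$ to a labeling of $W$ outside $\mathcal H_W$. We let $\mathrm{eVC}(\mathcal H)$ be the least $k$ for which there is a witness on $(k+1)$-sets, or $\infty$ if there is none.

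A witness on $k$-sets gives witnesses for all larger sizes, by extending labelings with zeros.

**Theorem 3 (Sterkenburg, 2022, Lemma 1; Delle Rose et al., 2023, Theorem 3)** *A class $\mathcal H$ is CPAC learnable if and only if $k=\mathrm{eVC}(\mathcal H)$ is finite. In that case some computable learner needs only $O((k+1+\log(1/\delta))/\epsilon^2)$ examples, and every computable learner needs more than $k/2$ examples for $\epsilon=1/9$ and $\delta=1/8$.*

The two bounds come from the cited proofs. Delle Rose et al. place $\mathcal H$ inside a class of VC-dimension at most $k+1$ that has a computable ERM. Sterkenburg uses Lemma 19 of Agarwal et al. (2020) to turn a learner that succeeds on $m$ examples into a witness on $2m$-sets.

### 2.2. Approximate counting conditions

We weaken the two conditions of Agarwal et al. (2020) by allowing an additive error.

**Definition 4** Let $g:\mathbb N\to\mathbb N$ be nondecreasing. A class $\mathcal H$ of VC-dimension $d$ is *$g$-maximum* if, for every finite $W$,
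$$|\mathcal H_W|\ge\Phi_d(|W|)-g(|W|).$$
It is *$g$-estimable* if there is a computable integer-valued function $\nu$ such that, for every finite $W$,
$$\nu(W)-g(|W|)\le|\mathcal H_W|\le\nu(W).$$

Every $g$-maximum class is $g$-estimable, with $\nu(W)=\Phi_d(|W|)$. Theorem 13 and Corollary 14 of Agarwal et al. concern the case $g=0$.

For $d,n\ge1$, *Cover's number* is $C_d(n)=2\Phi_{d-1}(n-1)$. It counts the binary words of length $n$ with at most $d-1$ changes between consecutive letters. Pascal's identity gives
$$C_d(n)=\Phi_d(n)-\binom{n-1}{d}=\Phi_{d-1}(n)+\binom{n-1}{d-1}.\tag{1}$$

Finally, let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{i+1}(x)=2^{\mathrm{twr}_i(x)}$.

## 3. Summary of Results

**Theorem 5** *Let $d\ge1$, and let $g:\mathbb N\to\mathbb N$ be computable and nondecreasing. Each entry below is necessary and sufficient for all RER classes of VC-dimension $d$ of the type named in its column to have the property named in its row.*

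| | $g$-maximum classes | $g$-estimable classes |
|---|---|---|
| Properly CPAC learnable | $g$ is bounded | $g$ is bounded |
| For each $\epsilon>0$, some computable proper learner has accuracy $\epsilon$ | $\liminf_n g(n)/n=0$ | $\liminf_n g(n)/n=0$ |
| CPAC learnable | $g(n)<\binom{n-1}{d}$ for some $n\ge1$ | $g(n)<\lfloor n/(d+1)\rfloor$ for some $n$ |

The first two rows follow from Theorems 6 and 8. In the last row, the right entry is Theorem 11. The left entry follows from Theorems 12 and 13 together with (1).

Theorem 19 measures the cost of learning in the bottom left entry. Fix $d\ge2$, and consider the RER classes of VC-dimension $d$ with more than $C_d(n)$ behaviors on every $n$-set. Their largest effective VC-dimension lies between
$$\mathrm{twr}_{d-1}\big(n^{\Omega(1)}\big)\quad\text{and}\quad\mathrm{twr}_d\big(O(n^4)\big).$$
By Theorem 3, the same bounds hold for the worst-case sample complexity of computable learners at $\epsilon=1/9$ and $\delta=1/8$. Unrestricted learners need only $O(d)$ examples.

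## 4. Proper Learning

We begin with the positive results, which hold for all $g$-estimable classes.

**Theorem 6** *Let $\mathcal H$ be a $g$-estimable RER class of finite VC-dimension.*

*(a) If $g$ is bounded, then $\mathcal H$ has a computable ERM and is properly CPAC learnable.*

*(b) If $k\ge1$ and $g(n)<\lfloor n/k\rfloor$ for some $n$, then the finite set $\mathcal H_W$ can be computed from $W$ whenever $|W|\le k$.*

*(c) If $\liminf_n g(n)/n=0$, then for each $\epsilon>0$ some computable proper learner learns $\mathcal H$ at accuracy $\epsilon$.*

An estimate for $W$ alone does not tell us when to stop enumerating. We therefore compare the estimates for many sets, and then supply a limit superior as finite advice. The latter is a standard device in computability theory. The resulting lemma is similar in spirit to the cardinality theorem of Kummer (1992).

**Lemma 7** *Let $\mathcal H$ be RER and $g$-estimable. Let $\mathcal W$ be the family of all finite sets, or the family of all sets of size at most $k$. Suppose there is a $b$ such that $g(|U|)\le b$ for every union $U$ of at most $b+1$ members of $\mathcal W$. Then $\mathcal H_W$ can be computed from $W\in\mathcal W$.*

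**Proof** Fix an enumeration $h_0,h_1,\dots$ and an estimate $\nu$. Call an index $t$ *new for $W$* if $h_t|_W\ne h_s|_W$ for all $s<t$. Exactly $|\mathcal H_W|$ indices are new for $W$, and each of them is new for every finite superset of $W$.

Let $Q_M$ be the set of indices that are new for some $W\in\mathcal W$ with $W\subseteq\{0,\dots,M\}$. This set is finite, and membership in it is decidable uniformly in $M$.

Let $\tau(M)$ be the least $t$ with the following property: for every union $U\subseteq\{0,\dots,M\}$ of at most $b+1$ members of $\mathcal W$, at least $\nu(U)-b$ indices in $\{0,\dots,t\}$ are new for $U$. Such a $t$ exists by assumption, so $\tau$ is computable.

Let $q(M)$ be the number of elements of $Q_M$ greater than $\tau(M)$. We claim that $q(M)\le b$. Otherwise, take $b+1$ such elements, and for each choose a member of $\mathcal W$ inside $\{0,\dots,M\}$ for which it is new. The union $U$ of the chosen sets has at least $(\nu(U)-b)+(b+1)$ new indices. This contradicts $|\mathcal H_U|\le\nu(U)$.

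Put $q^*=\limsup_Mq(M)$, and choose $M_0$ such that $q(M)\le q^*$ for all $M\ge M_0$. The algorithm has these two numbers built in. Given $W\in\mathcal W$, it searches by dovetailing for an $M\ge M_0$ with $W\subseteq\{0,\dots,M\}$, together with $q^*$ elements of $Q_M$ greater than $\tau(M)$. The search ends because $q(M)=q^*$ for infinitely many $M$. No further element of $Q_M$ exceeds $\tau(M)$, so the algorithm can list all of $Q_M$. It returns $\{h_t|_W:t\in Q_M\}$, which is $\mathcal H_W$. ■

**Proof of Theorem 6** (a) Apply Lemma 7 to all finite sets. Given a sample, compute the behaviors on its points, choose one of least empirical error, and search the enumeration for a hypothesis with that behavior.

(b) Put $b=g(n)$, so that $(b+1)k\le n$. A union of at most $b+1$ sets of size at most $k$ has at most $n$ points. Since $g$ is nondecreasing, Lemma 7 applies.

(c) Choose $k$ such that, for every distribution, ERM on $k$ examples has excess error at most $\epsilon/2$ with probability at least $1/2$. Part (b) applies to this $k$, so ERM is computable on samples of size $k$.

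Given a sample $S$, run this ERM on every sequence of $k$ examples from $S$, allowing repetitions. Return the output $h$ with the least error on $S$. The choice of $k$, applied to the empirical distribution of $S$, gives
$$L_S(h)\le\min_{h'\in\mathcal H}L_S(h')+\epsilon/2 .$$
Uniform convergence to within $\epsilon/4$ now gives accuracy $\epsilon$. ■

Neither (a) nor (c) can be improved, even for $g$-maximum classes.

**Theorem 8** *Let $d\ge1$, and let $g$ be computable and nondecreasing.*

*(a) If $g$ is unbounded, then some $g$-maximum RER class of VC-dimension $d$ is not properly CPAC learnable.*

*(b) If $\liminf_ng(n)/n>0$, then there are a $g$-maximum RER class of VC-dimension $d$ and an $\epsilon>0$ such that no computable proper learner learns the class at accuracy $\epsilon$.*

Both examples are obtained by deleting hypotheses from a maximum class, in such a way that only large sets can detect a deletion. Fix a set $P$ of $d-1$ points. Partition the remaining points, in increasing order, into finite blocks $B_i$ with computable sizes, each at least 2. Put
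$$a_i=\min B_i,\qquad J_i=P\cup\{a_i\},\qquad U_i=P\cup B_i .$$
Let $D_i$ be the distribution that draws a uniform point of $U_i$ and labels it 1 exactly when it lies in $J_i$. A hypothesis with nonzero error on $D_i$ has error at least $1/|U_i|$.

**Lemma 9** *For every recursively enumerable set $K$ of block indices, there is an RER class $\mathcal H$ of VC-dimension $d$ such that:*

*(i) some $h\in\mathcal H$ has $L_{D_i}(h)=0$ if and only if $i\in K$;*

*(ii) every finite $W$ satisfies $|\mathcal H_W|\ge\Phi_d(|W|)-|\{i\notin K:B_i\subseteq W\}|$.*

**Proof** Let $\gamma_x=\{x\}$ for $x\in P$, and let $\gamma_x=\{a_i\}\cup\{x\}$ for $x\in B_i$. View these sets as vectors over $\mathbb F_2$, and write $h_J=\sum_{x\in J}\gamma_x$. Note that $h_{J_i}$ is the indicator of $J_i$. Define
$$\mathcal H=\{h_J:\ |J|\le d,\ \text{and } J\ne J_i\text{ for all }i\notin K\}.$$
This class is RER.

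Fix a finite $W$. The vectors $\gamma_x|_W$ with $x\in W$ form a basis of $\mathbb F_2^W$, because the largest element of $\gamma_x$ is $x$. For $x\notin W$, the vector $\gamma_x|_W$ is zero or is one of these basis vectors. So every behavior on $W$ is a sum of at most $d$ basis vectors. There are $\Phi_d(|W|)$ such sums, and hence the VC-dimension is at most $d$.

These sums are the vectors $h_J|_W$ with $J\subseteq W$ and $|J|\le d$. Such a vector can be absent from $\mathcal H_W$ only if $J=J_i$ for some $i\notin K$. Even then it is present if there is a point $x\in B_i\setminus W$. Indeed, $x\ne a_i$ in that case, and $h_{P\cup\{x\}}\in\mathcal H$ has the same restriction to $W$. This proves (ii). By (ii), any $d$ points from distinct blocks are shattered, so the VC-dimension is exactly $d$.

Finally, $\gamma_x$ vanishes on $U_i$ for every $x\notin U_i$. Thus $h_J$ agrees with $h_{J_i}$ on $U_i$ exactly when $J\cap U_i=J_i$. Since $|J|\le d=|J_i|$, this means $J=J_i$. This proves (i). ■

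**Proof of Theorem 8** (a) Index the blocks by pairs $(e,m)$ with $e\ge0$ and $m\ge1$. Give $B_{e,m}$ size $k_e$, where $k_e$ is the least $k\ge2$ with $g(k)\ge e+1$.

We enumerate $K$ by running one procedure for each program $e$. The procedure keeps a current value $m$, initially 1. At stage $s=1,2,\dots$ it runs program $e$ on all samples of size $m$ from the support of $D_{e,m}$, and evaluates the outputs on $U_{e,m}$. Each computation is allowed $s$ steps.

- If all these computations halt and every output has nonzero error on $D_{e,m}$, the stage is *successful*. The procedure puts $(e,m)$ into $K$ and sets $m=s+1$.
- Otherwise it puts $(e,s+1)$ into $K$ and keeps $m$.

At the start of stage $s$, the procedure has enumerated exactly the pairs $(e,m')$ with $m'\le s$ and $m'\ne m$. So for each $e$, at most one pair $(e,m')$ stays outside $K$.

Let $\mathcal H$ be the class of Lemma 9. If $B_{e,m}\subseteq W$, then $e+1\le g(|W|)$. By (ii), $\mathcal H$ is $g$-maximum.

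Suppose that program $e$ is a computable learner whose outputs lie in $\mathcal H$. If its procedure kept some value $m$ forever, then $(e,m)\notin K$. By (i), every output would have nonzero error on $D_{e,m}$, so a late enough stage would be successful. This is a contradiction.

Hence successful stages occur with arbitrarily large values of $m$. For each such value, $(e,m)\in K$, so the best error in $\mathcal H$ on $D_{e,m}$ is zero. Yet on every sample of size $m$ from $D_{e,m}$, the learner's error is at least $1/(k_e+d-1)$. The learner therefore fails at accuracy $1/(k_e+d)$.

(b) There is a $k\ge2$ with $\lfloor n/k\rfloor\le g(n)$ for all $n$. Give every block size $k$, and let $K$ be recursively enumerable and undecidable. The class of Lemma 9 is $g$-maximum by (ii).

Suppose that a computable proper learner has accuracy $1/(k+d)$. Fix a sample size $m$ that suffices for $\delta=1/2$. By (i), $i\in K$ if and only if some sample of size $m$ from the support of $D_i$ produces an output with zero error on $D_i$. This is a finite test, so it decides $K$, a contradiction. ■

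Taking $g(n)=\lfloor\sqrt n\rfloor$ in Theorems 6(c) and 8(a) gives the following.

**Corollary 10** *For each $d\ge1$, some RER class of VC-dimension $d$ has a computable proper learner for each fixed accuracy but is not properly CPAC learnable.*

## 5. Improper Learning

Our examples in this section use the block diagonalization of Delle Rose et al. (2023, Theorem 5). Partition $\mathbb N$ computably into consecutive nonempty finite intervals $I_0,I_1,\dots$, and computably assign a program $p_i$ to each. If $p_i$ halts on input $I_i$ and returns a labeling of $I_i$, let $f_i$ be that labeling, extended by zeros. Otherwise there is no $f_i$. We call the $f_i$ the *diagonal hypotheses*. They can be enumerated, and $p_i$ is not a witness on $|I_i|$-sets for any class that contains them all. We use two versions.

- **(D1)** Every pair of a program and a positive length occurs as some $(p_i,|I_i|)$. Then any class containing the diagonal hypotheses has infinite effective VC-dimension.
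- **(D2)** All intervals have length $\ell$, and every program occurs. Then any class containing the diagonal hypotheses has effective VC-dimension at least $\ell$.

The task is to add many behaviors to the diagonal hypotheses while keeping the VC-dimension at $d$. We first settle the case of estimable classes.

**Theorem 11** *Let $d\ge1$. If $g(n)<\lfloor n/(d+1)\rfloor$ for some $n$, then every $g$-estimable RER class of VC-dimension $d$ has effective VC-dimension $d$ and is CPAC learnable. Otherwise, some $g$-estimable RER class of VC-dimension $d$ is not CPAC learnable.*

**Proof** In the first case, Theorem 6(b) computes $\mathcal H_W$ for $|W|=d+1$, which gives a witness on $(d+1)$-sets.

In the second case, use (D1). Call a hypothesis *basic* if it vanishes outside a single interval $I_i$ and changes value at most $d-1$ times within that interval. Let $\mathcal L_d$ consist of the basic and the diagonal hypotheses. This class is RER, and it is not CPAC learnable by Theorem 3.

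A set that meets two intervals never receives the all-one labeling. On a $(d+1)$-subset of $I_i$, only $f_i$ can produce an alternating labeling, so one of the two alternating labelings is missing. Every $d$-subset of an interval is shattered. Thus the VC-dimension is $d$.

Let $\beta(W)$ be the number of behaviors of basic hypotheses on $W$. This number is computable. If $|W\cap I_i|\le d$, then $f_i|_W$ is one of these behaviors. Therefore
$$\beta(W)\le|(\mathcal L_d)_W|\le\beta(W)+\lfloor|W|/(d+1)\rfloor ,$$
and $\mathcal L_d$ is $g$-estimable. ■

We now turn to the main threshold, starting with the lower bound.

**Theorem 12** *For every $d\ge1$ there is an RER class of VC-dimension $d$ that is not CPAC learnable and has at least $C_d(n)$ behaviors on every $n$-set, for all $n\ge1$.*

**Proof** For $d=1$, take $\mathcal L_1$. It contains the zero hypothesis and the indicator of each interval $I_i$. So it has at least $2=C_1(n)$ behaviors on every nonempty set.

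For $d\ge2$, take the diagonal hypotheses of (D1), together with all hypotheses that change value at most $d-1$ times along $\mathbb N$. This class is RER and is not CPAC learnable. On any $n$-set it realizes all $C_d(n)$ words with at most $d-1$ changes. In particular, it shatters every $d$-set.

Suppose that it shatters $t_1<\dots<t_{d+1}$. Both alternating labelings must then come from diagonal hypotheses. So on $(t_1,t_2,t_3)$, some $f_i$ reads $101$ and some $f_j$ with $j\ne i$ reads $010$. The first fact gives $t_1,t_3\in I_i$, and hence $t_2\in I_i$. The second gives $t_2\in I_j$. This is impossible, so the VC-dimension is $d$. ■

One additional behavior changes the answer. For $d\ge1$, define
$$m_2=n^2,\qquad m_{k+1}=(2d+2)^{m_k^{\,k}}\quad(2\le k\le d),\qquad R_d(n)=m_{d+1}.$$
Then $R_d(n)\le\mathrm{twr}_d(c\,n^4)$ for a constant $c$ that depends only on $d$.

**Theorem 13** *Let $\mathcal H$ be an RER class of VC-dimension $d\ge1$. Suppose that, for some $n\ge1$, it has more than $C_d(n)$ behaviors on every $n$-set. Then $\mathrm{eVC}(\mathcal H)<R_d(n)$, and $\mathcal H$ is CPAC learnable.*

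We will show that every set of $R_d(n)$ points contains $d+1$ points on which exactly one labeling is missing. An enumeration can identify such a labeling with certainty.

To count behaviors we use *order shattering*, due to Anstee et al. (2002), in a game form like that of Felszeghy et al. (2006). Let $V\subseteq\mathbb N$ be finite, $\mathcal F\subseteq\{0,1\}^V$ and $Y\subseteq V$. Two players label the points of $V$ in increasing order, each seeing all earlier labels. Adversary labels the points of $Y$, and Builder labels the others. The set $Y$ is *order-shattered* by $\mathcal F$ if Builder can force the final labeling to lie in $\mathcal F$. Every order-shattered set is shattered.

**Lemma 14 (Anstee et al., 2002)** *Exactly $|\mathcal F|$ subsets of $V$ are order-shattered by $\mathcal F$.*

**Proof** We use induction on $|V|$, the case $V=\emptyset$ being clear. Let $v=\min V$. For $y\in\{0,1\}$, let $\mathcal F^y$ consist of the restrictions to $V\setminus\{v\}$ of the members that label $v$ with $y$. Let $\mathcal O^y$ be the family of sets order-shattered by $\mathcal F^y$.

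Take $Y\subseteq V\setminus\{v\}$. Then $\mathcal F$ order-shatters $Y$ exactly when $Y\in\mathcal O^0\cup\mathcal O^1$. It order-shatters $Y\cup\{v\}$ exactly when $Y\in\mathcal O^0\cap\mathcal O^1$. The total is $|\mathcal O^0|+|\mathcal O^1|=|\mathcal F^0|+|\mathcal F^1|=|\mathcal F|$. ■

A *$d$-marking* of a finite set $W\subseteq\mathbb N$ assigns an index $j(T)\in\{1,\dots,d+1\}$ to each subset $T=\{t_1<\dots<t_{d+1}\}$ of $W$. For $V\subseteq W$, a $d$-set is *excluded in $V$* if it equals $T\setminus\{t_{j(T)}\}$ for some $(d+1)$-set $T\subseteq V$. A marking is *sequential* if, for every $i$, whether $j(T)=i$ depends only on $t_1,\dots,t_i$.

**Lemma 15** *Let $d\ge0$ and $n\ge1$. For a sequential $d$-marking of an $n$-set $V$, at least $\binom{n-1}{d}$ sets are excluded in $V$.*

**Proof** If $d=0$, the empty set is excluded. If $n\le d$, the bound is zero. In the remaining cases we use induction on $n$. Let $v=\min V$ and $V'=V\setminus\{v\}$. Since the marking is sequential, either every $T$ containing $v$ has $j(T)=1$, or none does.

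In the first case, all $\binom{n-1}{d}$ of the $d$-subsets of $V'$ are excluded.

In the second case, $T'\mapsto j(T'\cup\{v\})-1$ is a sequential $(d-1)$-marking of $V'$. Adding $v$ to the sets it excludes gives at least $\binom{n-2}{d-1}$ excluded sets that contain $v$. The restriction of $j$ to $V'$ gives at least $\binom{n-2}{d}$ excluded sets that avoid $v$. These two numbers add up to $\binom{n-1}{d}$. ■

**Lemma 16** *Let $n>d\ge1$. For every $d$-marking of a set $W$ of size $R_d(n)$, there is an $n$-set $V\subseteq W$ in which at least $\binom{n-1}{d}$ sets are excluded.*

**Proof** We first recall a step from Erdős and Rado (1952). If the $(k+1)$-subsets of an ordered set of size $(2q)^{m^k}$ are colored with $q$ colors, then there is an $m$-subset in which the color of a $(k+1)$-set depends only on its $k$ smallest elements.

To see this, choose $m$ points in turn from a pool, which is initially the whole set. In each round, choose and remove the least point of the pool. Group the remaining points $x$ by the colors of the sets $Y\cup\{x\}$, where $Y$ ranges over the $k$-sets of chosen points that contain the newest point. Keep a largest group as the new pool. By induction, after $i\le m$ rounds the pool has at least $2^{m-i}q^{\binom mk-\binom ik}$ points. So all $m$ rounds can be completed, and the chosen points have the required property.

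Apply this step with $q=d+1$ and $m=m_k$, for $k=d,d-1,\dots,2$. After each step, pass to the induced coloring of $k$-sets, coloring arbitrarily those that have no extension. For $d=1$ no step is needed. We obtain a set $Z\subseteq W$ of size $n^2$ and a function $\chi$ on its pairs such that $j(T)=\chi(t_1,t_2)$ for all $(d+1)$-sets $T\subseteq Z$.

Suppose that some $a\in Z$ has $n-1$ larger points $x\in Z$ with $\chi(a,x)=1$. Let $V$ consist of $a$ and these points. Then every $d$-subset of $V\setminus\{a\}$ is excluded in $V$, and we are done.

Otherwise, repeatedly choose the least remaining point $a$ of $Z$, and discard the larger points $x$ with $\chi(a,x)=1$. Each round uses at most $n-1$ points, so we can choose an $n$-set $V$. On $V$ the marking never takes the value 1, and it depends only on $t_1$ and $t_2$. It is therefore sequential, and Lemma 15 applies. ■

**Lemma 17** *Let $n>d\ge1$ and $|W|=R_d(n)$. Suppose that a class $\mathcal H$ misses at least two labelings on every $(d+1)$-subset of $W$. Then $|\mathcal H_V|\le C_d(n)$ for some $n$-set $V\subseteq W$.*

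**Proof** For each $(d+1)$-set $T\subseteq W$, fix two missing labelings, and let $j(T)$ be the first position at which they differ. Take $V$ from Lemma 16.

We claim that no set $T\setminus\{t_{j(T)}\}$ with $T\subseteq V$ is order-shattered by $\mathcal H_V$. Before $t_{j(T)}$, Adversary plays the common prefix of the two missing labelings. Builder's label at $t_{j(T)}$ agrees with one of the two, and Adversary follows that one from then on. The final labeling restricts to a missing labeling of $T$, so it is not in $\mathcal H_V$.

Sets with more than $d$ points are not order-shattered either, since they are not shattered. Lemma 14 and (1) give
$$|\mathcal H_V|\le\Phi_d(n)-\binom{n-1}{d}=C_d(n).\qquad ■$$

**Proof of Theorem 13** Since $C_d(n)=2^n$ for $n\le d$, the assumption implies $n>d$. Given a set $W$ of size $R_d(n)$, enumerate $\mathcal H$ until $2^{d+1}-1$ behaviors have appeared on some $(d+1)$-set $T\subseteq W$. By Lemma 17, this eventually happens.

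The remaining labeling of $T$ never appears, because the VC-dimension is $d$. Extend it by zeros to $W$ and return it. This is a witness on $R_d(n)$-sets, so Theorem 3 completes the proof. ■

**Remark 18** If the same two words are missing on all $(d+1)$-sets, then the bound $C_d(n)$ is equivalent, by inclusion and exclusion, to the bound of Levenshtein (2001) on the number of common supersequences of two binary words. Combining his bound with Ramsey's theorem gives Lemma 17 with a tower that is one level higher. Johnson (2013) uses Ramsey's theorem in a related way, to connect growth exponents on indiscernible sequences with maximum subsystems.

### 5.1. Sample complexity above the threshold

The bound in Theorem 13 is a tower whose height grows with $d$. We show that this cannot be avoided.

Let $E_d(n)$ be the largest effective VC-dimension of an RER class of VC-dimension $d$ that has more than $C_d(n)$ behaviors on every $n$-set. The Ramsey number $r_d(d+1,s)$ is the least $N$ such that every $d$-uniform hypergraph on $N$ vertices contains a clique on $d+1$ vertices or an independent set of size $s$.

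**Theorem 19** *For $d\ge2$ and $n\ge(d+1)^d$,*
$$r_d\big(d+1,\lfloor n^{1/d}\rfloor\big)-1\ \le\ E_d(n)\ <\ R_d(n).$$
*Consequently, for each $d\ge2$ there are $c,c'>0$ such that, for all large $n$,*
$$\mathrm{twr}_{d-1}\big(c\,n^{1/(7d)}\big)\ \le\ E_d(n)\ \le\ \mathrm{twr}_d\big(c'n^4\big).$$

**Proof** The upper bound is Theorem 13. For the lower bound, put $s=\lfloor n^{1/d}\rfloor$ and $\ell=r_d(d+1,s)-1$. Fix a $d$-uniform hypergraph $G$ on $\ell$ vertices with no clique on $d+1$ vertices and no independent set of size $s$. Use (D2), and place a copy of $G$ on each interval $I_i$. Let $\mathcal H$ consist of:

- all sets with fewer than $d$ points;
- all $d$-sets that meet at least two intervals;
- all edges of the copies of $G$;
- the diagonal hypotheses.

This class is RER, and $\mathrm{eVC}(\mathcal H)\ge\ell$.

We next check the VC-dimension. A $d$-set that meets two intervals is shattered. A $(d+1)$-set that meets two intervals is contained in no member of $\mathcal H$, so it is not shattered. Now let $T\subseteq I_i$ have $d+1$ points. It contains a $d$-set $Y$ that is not an edge. Among the members of $\mathcal H$, only $f_i$ can contain $Y$. So at most one of $Y$ and $T$ is the intersection of $T$ with a member of $\mathcal H$. Hence the VC-dimension is $d$.

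Every $s$-set contains a $d$-set that belongs to $\mathcal H$. Inside an interval this holds by the choice of $G$, and otherwise the set contains a $d$-set that meets two intervals. By double counting, every $n$-set $W$ contains at least $\binom nd/\binom sd$ members of $\mathcal H$ of size $d$. Since $d\binom sd<s^d\le n$, identity (1) gives
$$|\mathcal H_W|\ \ge\ \Phi_{d-1}(n)+\frac{n}{d\binom sd}\binom{n-1}{d-1}\ >\ C_d(n).$$
Thus $E_d(n)\ge\ell$.

The last statement follows from the bound $r_d(d+1,s)\ge\mathrm{twr}_{d-1}(c_d\,s^{1/7})$, valid for some $c_d>0$ and all large $s$. For $d\ge4$ this is due to Du et al. (2026, Theorem 1.2 and the consequence stated after it), building on Mubayi and Suk (2018). For $d=3$ it follows from $r_3(4,s)\ge2^{\Omega(s\log s)}$ (Conlon et al., 2010), and for $d=2$ it is trivial. ■

## 6. Conclusion and Future Work

For enumerable classes of a given VC-dimension, we have determined which lower bounds on the number of behaviors guarantee a computable agnostic learner. A computable allowance below Sauer's bound preserves proper learning exactly when it is bounded. Improper learning is guaranteed as soon as Cover's number is exceeded on all sets of one size, and this threshold cannot be lowered by a single behavior.

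One quantitative question remains open: the towers in Theorem 19 differ in height by one. The lower bound uses a coloring of $d$-sets, while the upper bound starts from a coloring of $(d+1)$-sets. Already for $d=2$, we do not know whether $E_2(n)$ is bounded by a polynomial in $n$.
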